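# CALA: Calibration-Free Link Adaptation from a Second ACK/NACK

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic regret for contextual link adaptation requires the scheduler to know the fading distribution. When that distribution is arbitrary and unknown, one ACK/NACK per slot forces regret $\Omega(T^{2/3})$. We show that a second ACK/NACK on the same channel realization replaces calibration. This bit can come from a Hybrid-ARQ (HARQ) retransmission or from splitting a block into two codewords.

For a capacity that is linear in $d$ adversarially chosen features, plus noise with an **arbitrary unknown law**, our algorithm *Calibration-Free Link Adaptation* (CALA) has regret $\widetilde O(\sqrt{dT})$. This is optimal up to logarithms, even among schedulers that know the noise law and observe the exact capacity after every slot.

For unknown log-concave noise with an $s$-times differentiable density, we also determine the minimax horizon dependence. It is $\widetilde\Theta(T^{(s+1)/(3s+1)})$ with split blocks and $\widetilde\Theta(T^{1/(s+1)})$ with HARQ feedback. The general algorithm takes exponential time. The two smooth-noise rates are attained by recursive least squares.

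## 1 Introduction

A cellular scheduler must commit to a rate before it knows what the channel can carry. A low rate leaves capacity unused, and a high rate loses the block. Deployed systems manage this tension with an outer loop that corrects an offset after each acknowledgment (Sampath et al., 1997).

SOLA (Anonymous, 2027) gives a contextual account of the problem. It models the decodable capacity as $c_t=x_t^\top\theta^*+N_t$ and obtains $O(d\log T)$ throughput regret when the law of $N_t$ is known and log-concave. Its authors leave guarantees under a misspecified law open. Three facts shape that question.

**The noise law is hard to know.** It combines fading, interference, measurement error and decoder behavior. Intermittent blockage alone can make it multimodal. A wrong law generally produces a wrong rate back-off, and hence linear regret.

**One bit cannot recover it cheaply.** With one ACK/NACK per slot, an unknown Gaussian variance already costs $\Omega(\sqrt T)$ (Xu & Wang, 2021). An arbitrary law costs $\Omega(T^{2/3})$ (Kleinberg & Leighton, 2003). Any improvement must therefore use more feedback.

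**Links have a second bit.** After a NACK, incremental redundancy lowers the effective rate and the receiver answers again. A transmitter can also send two separately acknowledged codewords. Under block fading, either mechanism compares the same capacity with two rates.

**This paper.** We determine what the second bit is worth in SOLA's model when the noise law is unknown. The table gives minimax rates in $T$, up to logarithms. The last two columns are proved here.

| Unknown noise law | One bit | Split block | HARQ feedback |
|---|---|---|---|
| Arbitrary | at least $T^{2/3}$ | $T^{1/2}$ | $T^{1/2}$ |
| Log-concave, $C^s$ density | $T^{(2s+1)/(4s+1)}$ | $T^{(s+1)/(3s+1)}$ | $T^{1/(s+1)}$ |

The smooth one-bit rate is due to Fan et al. (2026), under closely related smoothness and unimodality conditions.

**Summary of Contributions.**

1. **Arbitrary noise.** CALA has regret $\widetilde O(\sqrt{dT})$ against the oracle that knows both $\theta^*$ and the noise law. We need no continuity, shape or tail condition on the noise, and no distributional condition on the contexts. The result extends to nonlinear mean functions.
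2. **Log-concave noise.** An efficient variant attains the rates in the second row. With HARQ feedback, its regret exponent can be made arbitrarily small for uncalibrated Gaussian, Gumbel and logistic noise.
3. **Matching lower bounds.** All four horizon exponents are optimal. So is the factor $\sqrt d$ for arbitrary noise.

## 2 Related Works

**Contextual dynamic pricing.** Rates, capacities and goodput correspond to prices, valuations and revenue. For known log-concave noise, logarithmic regret is due to Javanmard & Nazerzadeh (2019) and, with adversarial contexts, Xu & Wang (2021).

For unknown noise and one bit, Xu & Wang (2022) obtain $\widetilde O(T^{3/4})$. The optimal exponent $2/3$ is reached by Tullii et al. (2024) for Lipschitz CDFs, and by Xu & Wang (2026) for arbitrary bounded noise with well-conditioned stochastic contexts. Fan et al. (2026) exploit the smoothness of the oracle price map. Our efficient variant approximates the inverse of that map.

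**Two observations per round.** The discovery that two prices can do much of the work of full feedback precedes this paper. Dai, Lin & Slivkins (2026) establish it for menus in non-contextual pricing. Zuo (2026) uses two paid observations to compete with price-recommending experts. Eldowa & Gaillard (2026) study two-point feedback for contextual nonconvex losses. Our split-block protocol is the two-price protocol, so our results also apply to contextual pricing with two-option menus. Lemma 4 is a localized, information-theoretic form of this two-observation principle.

An expert-advice bound does not settle our problem, because the oracle depends on an unknown function. Approximating its value curve within $\varepsilon$ can require on the order of $\varepsilon^{-1/2}$ lines. Thus even a $\sqrt{T\log N}$ bound for $N$ experts gives only $T^{3/5}$ through a direct cover. We use the structure of the oracle to remove this nonparametric cost.

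**Tools from online learning.** We use the information-ratio method of Russo & Van Roy (2016). We turn it into an algorithm through exploration by optimization (Lattimore & György, 2021; Xu & Zeevi, 2023). Chaining under partial feedback appears in Cesa-Bianchi et al. (2017). Monotonicity of the optimal action is classical (Topkis, 1978), and Han, Zhou & Weissman (2020) exploit it for bidding. The efficient variant combines defensive forecasting (Vovk et al., 2005) with the second-order perceptron potential (Cesa-Bianchi et al., 2005).

## 3 Problem Formulation

**Latent capacity threshold.** In slot $t=1,\dots,T$, where $T\ge2$, the scheduler sees a context $x_t\in\mathcal X$. The capacity is
$$c_t=\mu_t+N_t,\qquad \mu_t=\mu^*(x_t).$$
The function $\mu^*$ is an unknown member of a known class $\mathcal M$ of maps $\mathcal X\to[-1,1]$. We assume that $\mathcal M$ has a sup-norm $T^{-3}$-cover with at most $e^H$ elements. In the *linear model*, $\mu^*(x)=x^\top\theta^*$ with $\|x\|_2,\|\theta^*\|_2\le1$, and $H=O(d\log T)$.

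The noise variables have a common unknown law with CDF $F$. Each is independent of everything that precedes it, including the current context and rates. Contexts may depend arbitrarily on the past. Write $S(w)=\Pr(N_t\ge w)$.

**ACK/NACK threshold feedback.** The scheduler picks rates $0\le\rho_t'\le\rho_t\le1$ and observes
$$a_t=\mathbb I\{\rho_t\le c_t\},\qquad a_t'=\mathbb I\{\rho'_t\le c_t\}.$$

**Regret formulation.** The expected goodput of a rate and its gap to the oracle are
$$\Gamma_t(\rho)=\rho S(\rho-\mu_t),\qquad \operatorname{gap}_t(\rho)=\max_{r\in[0,1]}\Gamma_t(r)-\Gamma_t(\rho).$$
We consider two scores:
$$\mathrm{Reg}^{\rm split}_T=\sum_t\frac{\operatorname{gap}_t(\rho_t)+\operatorname{gap}_t(\rho'_t)}2,\qquad \mathrm{Reg}^{\rm harq}_T=\sum_t\operatorname{gap}_t(\rho_t).$$

In a split block, each codeword takes half the slot and both are charged. Splitting does not help the oracle, which would use its best rate twice.

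The HARQ score is SOLA's objective, first-transmission goodput. An ACK at $\rho_t$ implies $a'_t=1$, so a retransmission is needed only after a NACK. It is neither credited nor charged. Since gaps are nonnegative, $\mathrm{Reg}^{\rm harq}_T\le2\,\mathrm{Reg}^{\rm split}_T$.

The main theorem needs no further assumption. The faster rates use the following one.

**Assumption 1 (Smooth log-concave noise).** The model is linear, $s\ge1$ is an integer, and $\Lambda>1$. On $\Omega=[-1,2]$, the CDF is $C^{s+1}$, and its derivatives of orders $1,\dots,s+1$ are bounded by $\Lambda$. With $f=F'$ and hazard rate $\lambda=f/S$, we have $f,S,\lambda'\ge1/\Lambda$ on $\Omega$. Every oracle rate satisfies $\rho_t^*\le1-1/\Lambda$.

The bound on $\lambda'$ says that $S$ is strongly log-concave. The scheduler is given $s$, but neither $F$ nor $\Lambda$.

Constants $c,C>0$ may change from line to line. They are universal, except that under Assumption 1 they may depend on $s$ and $\Lambda$.

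## 4 Algorithm: Calibration-Free Link Adaptation (CALA)

CALA describes the oracle at several resolutions and keeps a probability distribution over the descriptions at each one.

**Finite models.** Let $\delta=T^{-3}$ and
$$\mathcal R=\delta\mathbb Z\cap[1/T,1],\qquad \mathcal U=\delta\mathbb Z\cap[-1,1],\qquad \mathcal W=\delta\mathbb Z\cap[-1,2].$$
Rounding the cover gives at most $e^H$ functions $\mathcal X\to\mathcal U$ that approximate $\mathcal M$ within $2\delta$. A *model* $\omega$ consists of one such function $\mu_\omega$ and a nonincreasing map $S_\omega:\mathcal W\to\delta\mathbb Z\cap[0,1]$. There are finitely many models.

At context $x$, put $P_\omega(\rho)=S_\omega(\rho-\mu_\omega(x))$ and $\Gamma_\omega(\rho)=\rho P_\omega(\rho)$. A pair $e$ of rates $\rho'\le\rho$ has three possible outcomes, with probabilities
$$P_\omega(\rho),\qquad P_\omega(\rho')-P_\omega(\rho),\qquad 1-P_\omega(\rho').$$
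Suppressing $\omega$, define for means $\mu\in\mathcal U$ and offsets $w\in\mathcal W$
$$G(\mu,w)=\min\{\mu+w,1\}\,S_\omega(w),\qquad V(\mu)=\max_wG(\mu,w).$$
Let $w^*(\mu)$ be the smallest maximizer. The model's regret for the pair $e$ is
$$\Delta_\omega(x,e)=V(\mu_\omega(x))-\tfrac12\big(\Gamma_\omega(\rho)+\Gamma_\omega(\rho')\big)\in[0,1].$$

**Multiscale summaries.** The map $\tau(w)=(w+2-S_\omega(w))/5$ is increasing and takes values in $[0,1)$. The *depth-$j$ cells* are the preimages of the half-open dyadic intervals of length $2^{-j}$. Two offsets in one depth-$j$ cell satisfy
$$|w-w'|+|S_\omega(w)-S_\omega(w')|\le v_j:=5\cdot2^{-j}.\tag{1}$$

Lemma 3 attaches to each $b\in\mathcal W$ a step function $\kappa_b:\mathcal U\to\mathcal W$ with $O(\log T)$ pieces. For $0\le j<J:=\lceil\frac12\log_2T\rceil$, the *summary* $Z_j(\omega)$ records:

- the function $\mu_\omega$;
- the depth-$(j+1)$ cells, with their dyadic labels;
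- for the largest element $b$ of each nonempty such cell, the interval $\{\mu:w^*(\mu)\le b\}$ and the function $\kappa_b$.

Each cell needs $O(\log^2T)$ bits. Hence the range $\mathcal Z_j$ of $Z_j$ satisfies
$$\log|\mathcal Z_j|\le H_j:=H+C\,2^j\log^2T.\tag{2}$$
Let $M_j=2^{L_j}$ be the smallest power of two that is at least $\max\{2,\sqrt{Tv_j/H_j}\}$. Set $\gamma_j=18J(L_j+1)M_j$.

**Algorithm 1: CALA.** Start with $p_{1,j}$ uniform on $\mathcal Z_j$. In slot $t$:

1. Observe $x_t$.
2. Choose a distribution $\pi$ on pairs from $\mathcal R$, and distributions $q_j(\cdot\mid e,o)$ on $\mathcal Z_j$ for every pair $e$ and outcome $o$. All have full support. They are chosen to come within $1/T$ of the infimum of
$$\max_\omega\ \mathbb E_{e\sim\pi,\ o\sim\omega}\left[\Delta_\omega(x_t,e)-\sum_{j<J}\gamma_j\log\frac{q_j(Z_j(\omega)\mid e,o)}{p_{t,j}(Z_j(\omega))}\right].\tag{3}$$
3. Draw $e_t\sim\pi$ and $U_t\sim\mathrm{Unif}[0,1/T]$. Lower both rates by $U_t$, transmit, and observe $o_t$.
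4. Set $p_{t+1,j}=q_j(\cdot\mid e_t,o_t)$.

**CALA-LS for log-concave noise.** Under Assumption 1, the second bit gives a low-variance estimate of the slope of $\Gamma_t$. Fix a bandwidth $h\le1/4$ and a center $u_t\in[h,1-h]$.

- *Split block.* Use the rates $u_t\pm h$. Set $Y_t=(\rho_ta_t-\rho'_ta'_t)/(2h)$ and $\zeta=h$.
- *HARQ.* Use $\rho_t=u_t$ and $\rho'_t=u_t-hU_t$, with $U_t\sim\mathrm{Unif}[0,1]$. Set $Y_t=a_t-u_t\mathcal K(U_t)(a'_t-a_t)/h$ and $\zeta=h^s$.

Here $\mathcal K$ is a fixed polynomial with $\int_0^1\mathcal K(u)u^k\,du=\mathbb I\{k=1\}$ for $k=1,\dots,s$. Let $m=\lceil\zeta^{-1/s}\rceil$. With Chebyshev polynomials $\mathsf T_k$, define
$$z_t(u)=\big(x_t,\mathsf T_0(2u-1),\dots,\mathsf T_m(2u-1)\big).$$

**Algorithm 2: CALA-LS.** Start with $A_0=I$ and $b_0=0$. In slot $t$:

1. Form the fitted slope $\alpha_t(u)=z_t(u)^\top A_{t-1}^{-1}b_{t-1}$.
2. If $\alpha_t(1-h)\ge0$, take $u_t=1-h$. Otherwise, if $\alpha_t(h)\le0$, take $u_t=h$. In the remaining case, bisect until $|\alpha_t(u_t)|\le1/T$.
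3. Transmit and compute $Y_t$. With $z_t=z_t(u_t)$, set $A_t=A_{t-1}+z_tz_t^\top$ and $b_t=b_{t-1}+Y_tz_t$.

**Remark 1 (Computational overhead).** Program (3) is convex after a change of variables, but it has exponential size. CALA-LS takes $O((d+m)^2+m\log T)$ arithmetic operations per slot.

## 5 Theoretical Analysis

**Theorem 2 (Regret of CALA under arbitrary noise).** *For every $\mu^*\in\mathcal M$, every noise law and every non-anticipating context sequence, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}^{\rm split}_T]\le C\big(\sqrt{HT}\log^3T+\sqrt T\log^4T\big).$$
*In the linear model, both expected regrets are at most $C\sqrt{dT}\log^4T$.*

The proof rests on two lemmas. The first says that a very simple rule recovers half the gap of any offset that lies across a given boundary from the optimum. Say that $b$ *separates* two offsets if exactly one of them is at most $b$.

**Lemma 3 (Halving the gap).** *In every model, $w^*$ is nonincreasing. For each $b\in\mathcal W$ there is a step function $\kappa_b$ with $O(\log T)$ pieces and the following property. If $b$ separates $w$ and $w^*(\mu)$, then $\kappa_b(\mu)$ lies between them and*
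$$V(\mu)-G(\mu,w)\le2\big[G(\mu,\kappa_b(\mu))-G(\mu,w)\big].$$

There is no additive approximation error. A coarse summary therefore remains useful even when the gap is tiny.

The second lemma bounds the cost of learning from such a rule. Fix a context and a prior on models, and let bars denote prior averages. Let $\bar\rho$ maximize $\bar\Gamma$ over $\mathcal R$, and put $\operatorname{cost}(\rho)=\bar\Gamma(\bar\rho)-\bar\Gamma(\rho)\ge0$. For a distribution $\nu$ on pairs, $\operatorname{cost}(\nu)$ is the expected average cost of the two rates. For a function $Z$ of the model, let $I_Z(e)$ be the mutual information between $Z$ and the outcome of $e$, and let $I_Z(\nu)=\sum_e\nu(e)I_Z(e)$.

**Lemma 4 (Local two-bit information bound).** *Let $r\in\mathcal R$ be a function of $Z$. Suppose that in every model*
$$|r-\bar\rho|+|P_\omega(r)-P_\omega(\bar\rho)|\le v\le5.$$
*For every $M=2^L\ge2$, there is a distribution $\nu$ on pairs such that*
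$$\mathbb E\big[\Gamma_\omega(r)-\Gamma_\omega(\bar\rho)\big]+\operatorname{cost}(\nu)\le9(L+1)\Big(M\,I_Z(\nu)+\frac vM\Big).$$

Together, the lemmas make depth $j$ cost about $\sqrt{Tv_jH_j}$. From one depth to the next, the description of the noise doubles in length while $v_j$ halves. The unknown law therefore contributes only $\widetilde O(\sqrt T)$ at each depth. Appendix C gives the details.

**Theorem 5 (Regret of CALA-LS).** *Suppose Assumption 1 holds. With the following bandwidths, capped at $1/4$, Algorithm 2 satisfies:*

*(a) for split blocks and $h=\max\{T^{-s/(3s+1)},(d/T)^{1/3}\}$,*
$$\mathbb E[\mathrm{Reg}^{\rm split}_T]\le C\big(T^{\frac{s+1}{3s+1}}+d^{\frac23}T^{\frac13}\big)\log T;$$
*(b) for HARQ and $h=\max\{T^{-1/(2s+2)},(d/T)^{1/(2s+1)}\}$,*
$$\mathbb E[\mathrm{Reg}^{\rm harq}_T]\le C\big(T^{\frac1{s+1}}+d^{\frac{2s}{2s+1}}T^{\frac1{2s+1}}\big)\log T.$$

The oracle's first-order condition has the form $\psi(\rho)=x^\top\theta^*$ for an unknown increasing function $\psi$. This equation is linear in the pair $(\psi,\theta^*)$, so one regression handles both unknowns.

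**Theorem 6 (Lower bounds).**

*(a) There is a fixed noise law such that, in the linear model with $T\ge d^2$, every scheduler has worst-case expected regret at least $c\sqrt{dT}$ under either score. This holds even if the scheduler knows the law and observes $c_t$ after each slot.*

*(b) For each $s\ge1$ there is a $\Lambda$ such that, over instances satisfying Assumption 1, every scheduler has*
$$\sup\mathbb E[\mathrm{Reg}^{\rm split}_T]\ge cT^{\frac{s+1}{3s+1}},\qquad \sup\mathbb E[\mathrm{Reg}^{\rm harq}_T]\ge cT^{\frac1{s+1}}.$$
*This holds with $d=1$, known $\theta^*$ and i.i.d. contexts.*

## 6 Discussions

In the worst case over noise laws, two acknowledgments without calibration are as useful, up to logarithms, as exact capacity reports with perfect calibration. For a particular log-concave law, calibration still helps, as SOLA's logarithmic bound shows. HARQ feedback shrinks that advantage as the law becomes smoother.

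**Limitations and Extensions.** Both acknowledgments must refer to the same threshold. We do not cover decorrelation between transmissions or the coding loss from shorter codewords. The HARQ score ignores both the airtime and the payload of retransmissions, whereas the split-block score accounts for all airtime. As in SOLA, rates are continuous and the model is stationary. We report no experiments. Polynomial-time $\widetilde O(\sqrt{dT})$ regret under arbitrary noise remains open, as does the optimal dependence on $d$ in Theorem 5.

# Appendix: Proofs

## A Proof of the Halving Property (Lemma 3)

For real $\mu$, the derivative of $G(\mu,w)$ in $\mu$ is $S_\omega(w)\mathbb I\{\mu+w<1\}$ almost everywhere. This is nonincreasing in $w$. Hence
$$w\le w'\quad\Longrightarrow\quad G(\mu,w)-G(\mu,w')\text{ is nondecreasing in }\mu.\tag{4}$$
Suppose $\mu<\mu'$ and $w^*(\mu)<w^*(\mu')$. By (4), $w^*(\mu)$ is also optimal at $\mu'$, which contradicts the minimality of $w^*(\mu')$. So $w^*$ is nonincreasing.

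We define $\kappa_b$ separately on two intervals of means. Either may be empty.

**Means with $w^*(\mu)\le b$.** Let $\mu_0$ be the smallest such mean. Put $w_0=w^*(\mu_0)$ and $g(\mu)=V(\mu)-G(\mu,w_0)$. For $\mu_0\le\mu'\le\mu$ we have $w^*(\mu')\le w_0$, so (4) gives
$$g(\mu)\ \ge\ G(\mu,w^*(\mu'))-G(\mu,w_0)\ \ge\ g(\mu').\tag{5}$$

Thus $g$ is nondecreasing, and its values lie in $\delta^2\mathbb Z\cap[0,3]$. Split these means into $O(\log T)$ intervals, on each of which either $g=0$ or $\lfloor\log_2g\rfloor$ is constant. Set $\kappa_b(\mu)=w^*(\mu')$, where $\mu'$ is the left endpoint of the interval containing $\mu$. Then $w^*(\mu)\le\kappa_b(\mu)\le b$, and (5) yields
$$G(\mu,\kappa_b(\mu))-G(\mu,w_0)\ge g(\mu)/2.\tag{6}$$
For $w>b$, (4) and the optimality of $w_0$ at $\mu_0$ give
$$G(\mu,w_0)-G(\mu,w)\ge G(\mu_0,w_0)-G(\mu_0,w)\ge0.\tag{7}$$
Combining (6) and (7),
$$2\big[G(\mu,\kappa_b(\mu))-G(\mu,w)\big]\ge g(\mu)+G(\mu,w_0)-G(\mu,w)=V(\mu)-G(\mu,w).$$

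**Means with $w^*(\mu)>b$.** Let $\mu_0$ be the largest such mean, and define $w_0$ and $g$ as before. For $\mu\le\mu'\le\mu_0$ we have $w^*(\mu')\ge w_0$, so (4) again gives (5). Use right endpoints to define $\kappa_b$. Then $b<\kappa_b(\mu)\le w^*(\mu)$, inequality (6) holds, and (7) holds for every $w\le b$. The conclusion follows in the same way. ∎

## B Proof of the Information Bound (Lemma 4)

Write $n=M+1$ and $I=I_Z$.

**Step 1: reduce to $M$ rates.** Let $Q$ be the quantile function of $r$. From $r$ and independent randomness, construct $U\sim\mathrm{Unif}(0,1)$ with $r=Q(U)$. Then $K=\lfloor nU\rfloor$ is uniform on $\{0,\dots,M\}$.

Set $y_k=Q(k/n)$ for $1\le k\le M$, and let $y_{M+1}$ be the largest value of $r$. All these rates are within $v$ of $\bar\rho$. Let $P_k$ and $\Gamma_k$ be the averages of $P_\omega$ and $\Gamma_\omega$ given $K=k$.

If $K=k\ge1$, then $y_k\le r\le y_{k+1}$, so $\Gamma_\omega(r)\le\Gamma_\omega(y_k)+y_{k+1}-y_k$. If $K=0$, then $r\le y_1$, and we use $\Gamma_\omega(r)-\Gamma_\omega(\bar\rho)\le v$. Therefore
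$$\mathbb E[\Gamma_\omega(r)-\Gamma_\omega(\bar\rho)]\le\frac1n\sum_{k=1}^M\big[\Gamma_k(y_k)-\Gamma_k(\bar\rho)\big]+\frac{3v}n.\tag{8}$$

**Step 2: build the design.** Arrange the dyadic blocks $B\subseteq\{1,\dots,M\}$ in a binary tree with $L+1$ levels. The leaf $\{k\}$ is represented by $y_k$. Every other block takes the cheaper of its children's representatives.

Let $e_B$ pair the representative of $B$ with that of its parent. At the root, use $\bar\rho$ in place of the parent. Also put
$$e_-=\{\min(y_1,\bar\rho),\bar\rho\},\qquad e_+=\{\bar\rho,\max(y_M,\bar\rho)\}.$$

The design $\nu$ gives weight $|B|/(3M(L+1))$ to each $e_B$ and weight $1/(3M)$ to each of $e_\pm$. The remaining weight goes to $\{\bar\rho,\bar\rho\}$. Both rates in $e_B$ cost at most the average of $\operatorname{cost}(y_k)$ over $k\in B$. Since $M\ge2$,
$$\operatorname{cost}(\nu)\le\frac2{3M}\sum_{k=1}^M\operatorname{cost}(y_k)\le\frac1n\sum_{k=1}^M\operatorname{cost}(y_k).\tag{9}$$

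With $D_k=P_k-\bar P$, we have
$$\begin{aligned}\Gamma_k(y_k)-\Gamma_k(\bar\rho)+\operatorname{cost}(y_k)&=y_kD_k(y_k)-\bar\rho D_k(\bar\rho)\\&\le|D_k(y_k)-D_k(\bar\rho)|+v|D_k(\bar\rho)|.\end{aligned}\tag{10}$$

**Step 3: chain along the tree.** For a pair $e$ of rates $\rho'\le\rho$, write $P_k[e]=P_k(\rho')-P_k(\rho)$, and define $\bar P[e]$ likewise. These are the probabilities of exactly one ACK.

Let $\eta_k(e)$ be the Hellinger distance between the outcome laws under $P_k$ and $\bar P$, normalized as $\eta^2=\sum_o(\sqrt{p_o}-\sqrt{\bar p_o})^2$. Squared Hellinger distance is at most KL divergence. Moreover, $K$ is a randomized function of $Z$. By data processing,
$$\sum_{k=0}^M\eta_k(e)^2\le nI(e).\tag{11}$$

Factoring a difference of squares gives $|P_k[e]-\bar P[e]|\le2\eta_k(e)\sqrt{\bar P[e]}+\eta_k(e)^2$. By Cauchy–Schwarz and (11),
$$\sum_{k\in B}\big|P_k[e_B]-\bar P[e_B]\big|\le\bar P[e_B]+2n|B|\,I(e_B).$$
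The pairs $e_B$ with $B\ni k$ form a path from $y_k$ to $\bar\rho$. Hence
$$\frac1n\sum_{k=1}^M|D_k(y_k)-D_k(\bar\rho)|\le\frac1n\sum_B\bar P[e_B]+2\sum_B|B|\,I(e_B).\tag{12}$$

**Step 4: localize.** Of two siblings, at least one has a pair of equal rates. The other pair lies within the range of the parent block. So the pairs at any one level span intervals with disjoint interiors, all within the range covered by $e_-$ and $e_+$. It follows that
$$\sum_B\bar P[e_B]\le(L+1)\big(\bar P[e_-]+\bar P[e_+]\big).$$

On $K=M$ we have $r\ge y_M$, so the hypothesis gives $P_M[e_+]\le v$. Similarly, $P_0[e_-]\le v$. Since $\bar P[e]\le2P_k[e]+2\eta_k(e)^2$ for every $k$, (11) yields $\bar P[e_\pm]\le2v+2nI(e_\pm)$. Thus
$$\frac1n\sum_B\bar P[e_B]\le(L+1)\Big(\frac{4v}n+2I(e_-)+2I(e_+)\Big).\tag{13}$$

The root pair contains $\bar\rho$, and total variation is at most Hellinger distance. Therefore
$$\frac vn\sum_{k=1}^M|D_k(\bar\rho)|\le v\sqrt{I(e_{\rm root})}\le M\,I(e_{\rm root})+\frac{v^2}{4M}.\tag{14}$$

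By (8)–(10) and (12)–(14), the left side of the lemma is at most
$$3\sum_B|B|\,I(e_B)+2(L+1)\big(I(e_-)+I(e_+)\big)+\Big(4(L+1)+3+\frac v4\Big)\frac vM.$$
The information terms total at most $9M(L+1)I(\nu)$. The last term is at most $9(L+1)v/M$. ∎

## C Proof of the Main Regret Theorem (Theorem 2)

We may assume $H\le T$, since regret never exceeds $T$.

**Step 1: decompose the gap by depth.** Fix a context $x$ and a prior on models, and let $\bar\rho$ be as in Lemma 4. For a model $\omega$, write $\mu=\mu_\omega(x)$ and $\bar w=\bar\rho-\mu$.

The summary $Z_j$ determines the depth-$(j+1)$ cells of both $\bar w$ and $w^*(\mu)$. If they are distinct children of one depth-$j$ cell, let $b$ be the largest element of the lower child and set
$$r_j=\max\{1/T,\ \mu+\kappa_b(\mu)\}.$$
Otherwise set $r_j=\bar\rho$. In both cases $r_j$ is a function of $Z_j$.

The offset $1-\mu$ is at least as good as every larger one, so $\mu+w^*(\mu)\le1$. By Lemma 3, $r_j\in\mathcal R$, and $r_j-\mu$ lies between $\bar w$ and $w^*(\mu)$. By (1), $r_j$ satisfies the hypothesis of Lemma 4 with $v=v_j$.

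We claim that every model satisfies
$$V(\mu)-\Gamma_\omega(\bar\rho)\le v_J+\frac2T+2\sum_{j<J}\big[\Gamma_\omega(r_j)-\Gamma_\omega(\bar\rho)\big].\tag{15}$$

Suppose first that $\bar w$ and $w^*(\mu)$ share a depth-$J$ cell. Then the sum is zero. If $V(\mu)=0$, the claim is immediate. If $V(\mu)>0$, then $\mu+w^*(\mu)\in(0,1]$, and (1) bounds the gap by $v_J$.

Otherwise the two offsets are split at exactly one depth $j<J$, and all other terms of the sum vanish. For this $j$ we have $\Gamma_\omega(r_j)\ge G(\mu,\kappa_b(\mu))-1/T$. Lemma 3 now gives (15).

**Step 2: bound the value of (3).** Let $\nu_j$ be the design from Lemma 4 for $(Z_j,r_j,M_j)$, and let $\pi=J^{-1}\sum_j\nu_j$. The prior expected regret of $\pi$ is
$$\mathbb E[V(\mu)-\Gamma_\omega(\bar\rho)]+J^{-1}\sum_j\operatorname{cost}(\nu_j).$$
Costs are nonnegative, and $I_{Z_j}(\nu_j)\le J\,I_{Z_j}(\pi)$. So (15) and Lemma 4 give
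$$\mathbb E[\Delta_\omega(x,e)]\le\varepsilon_T+\sum_j\gamma_jI_{Z_j}(\pi),\qquad\varepsilon_T:=v_J+\frac2T+18\sum_j\frac{(L_j+1)v_j}{M_j}.$$

Take $q_j(\cdot\mid e,o)$ to be the posterior law of $Z_j$. Then
$$\mathbb E\log\frac{q_j(Z_j\mid e,o)}{p_{t,j}(Z_j)}=I_{Z_j}(\pi)+\mathrm{KL}\big(\operatorname{law}(Z_j)\,\|\,p_{t,j}\big)\ge I_{Z_j}(\pi).$$
Hence the prior average of the expectation in (3) is at most $\varepsilon_T$. Mixing first each $q_j$, and then $\pi$, with a uniform distribution gives full support at an arbitrarily small cost.

For each model, the expectation in (3) is convex in the positive variables $\pi(e)$ and $\pi(e)q_j(z\mid e,o)$, because $(a,b)\mapsto a\log(a/b)$ is convex. The constraints on these variables are linear. For finitely many real convex functions $\phi_\omega$ on a convex set, the separating hyperplane theorem gives
$$\inf\max_\omega\phi_\omega=\max_{\rm prior}\ \inf\ \mathbb E\,\phi_\omega.$$
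The infimum of (3) is therefore at most $\varepsilon_T$, for every context and all current weights.

**Step 3: telescope.** Suppose the outcomes follow a fixed model $\omega$, conditionally on the past. Sum the guarantee of Step 2 over slots. The logarithms telescope, and $p_{T+1,j}\le1$. Thus
$$\mathbb E\sum_t\Delta_\omega(x_t,e_t)\le T\varepsilon_T+1+\sum_j\gamma_jH_j\le C\sqrt T+C\log^2T\sum_{j<J}\big(\sqrt{Tv_jH_j}+H_j\big).$$
By (2),
$$\sum_j\sqrt{v_jH_j}\le C(\sqrt H+\log^2T),\qquad\sum_jH_j\le C(H\log T+\sqrt T\log^2T).$$
Since $H\le\sqrt{HT}$, this gives the bound in the theorem.

**Step 4: return to the true channel.** The common dither replaces $S$ by $\widetilde S(w)=\Pr(N_t+U_t\ge w)$. This function is $T$-Lipschitz and satisfies $\widetilde S\ge S$. Choose $\omega$ with $\|\mu_\omega-\mu^*\|_\infty\le2\delta$ and with $S_\omega$ equal to $\widetilde S$ rounded down to the lattice.

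At every nominal rate, the true ACK probability is within $2\delta T+\delta\le3/T^2$ of $P_\omega$. The conditional outcome laws therefore differ by at most $6/T^2$ in total variation. Couple the real run with a run that receives the same contexts but draws its outcomes from $\omega$. The two runs differ with probability at most $6/T$. Hence the bound of Step 3 holds for the real run after adding $6$.

Rounding the true oracle offset down to $\mathcal W$ shows that $V(\mu_\omega(x_t))\ge\max_\rho\Gamma_t(\rho)-4\delta$. A nominal rate $\rho$ has true expected goodput at least $\Gamma_\omega(\rho)-1/T-3/T^2$. The true expected regret thus exceeds $\mathbb E\sum_t\Delta_\omega(x_t,e_t)$ by at most a constant. ∎

## D Proof of the Smooth-Noise Guarantee (Theorem 5)

If $h$ exceeds a small constant depending on $(s,\Lambda)$, the claimed bounds exceed $T$ for large enough $C$. We may therefore assume that $h$ is small.

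**Step 1: geometry of the objective.** We have
$$\Gamma_t'(\rho)=S(\rho-\mu_t)\big(1-\rho\lambda(\rho-\mu_t)\big).$$
The derivative of $\rho\mapsto\rho\lambda(\rho-\mu_t)$ lies in $[c,C]$. The optimum is interior, so $\rho_t^*\lambda(\rho^*_t-\mu_t)=1$. Since $\lambda\le\Lambda^2$, this gives $\rho_t^*\ge\Lambda^{-2}$. Moreover,
$$c\le\frac{-\Gamma'_t(\rho)}{\rho-\rho_t^*}\le C,\qquad c(\rho-\rho_t^*)^2\le\operatorname{gap}_t(\rho)\le C(\rho-\rho_t^*)^2.\tag{16}$$

**Step 2: a linear description of the oracle.** Extend $\log\lambda'$ from $\Omega$ to a bounded function on $\mathbb R$ with bounded derivatives through order $s-1$. Exponentiating and integrating extends $\lambda$ to an increasing $C^s$ bijection of $\mathbb R$.

Let $\iota$ be a smooth nonincreasing function on $[0,1]$ that equals $1/\rho$ for $\rho\ge\Lambda^{-2}$. Define
$$\psi(\rho)=\rho-\lambda^{-1}(\iota(\rho)).$$
Then $1\le\psi'\le C$, $\|\psi\|_{C^s}\le C$, and $\psi(\rho_t^*)=x_t^\top\theta^*$.

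By Jackson's theorem, some polynomial of degree at most $m$ is uniformly within $C\|\psi\|_{C^s}m^{-s}\le C\zeta$ of $\psi$. By Parseval's identity, its Chebyshev coefficient vector has norm at most $C$. Append this vector to $-\theta^*$ to obtain $\beta^*$. Then $\|\beta^*\|\le C$. With $\epsilon_t=u_t-\rho^*_t$,
$$z_t^\top\beta^*=k_t\epsilon_t+O(\zeta)\qquad\text{for some }k_t\in[1,C].\tag{17}$$

**Step 3: the slope estimates.** Let $\mathbb E_t$ condition on the past and on $x_t$. In both protocols,
$$\mathbb E_tY_t=\Gamma_t'(u_t)+O(\zeta),\qquad\mathbb E_tY_t^2\le C/h.\tag{18}$$

For split blocks, the first claim follows from the mean value theorem. For HARQ, put $w=u_t-\mu_t$. Given $U_t$, the mean of $a'_t-a_t$ is $F(w)-F(w-hU_t)$. Expand it through order $s$. The moment conditions on $\mathcal K$ leave $hf(w)+O(h^{s+1})$, which proves the first claim.

For the second claim, $|Y_t|\le1$ when the two bits agree. They disagree with probability at most $2\Lambda h$, and then $|Y_t|\le C/h$.

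**Step 4: the potential.** Put $\Phi_t=b_t^\top A_t^{-1}b_t$, $\ell_t=z_t^\top A_{t-1}^{-1}z_t$ and $\alpha_t=\alpha_t(u_t)$. The Sherman–Morrison formula gives
$$\Phi_t-\Phi_{t-1}=\frac{2\alpha_tY_t+\ell_tY_t^2-\alpha_t^2}{1+\ell_t}.$$

By (16) and (18), and because $h$ is small, $\mathbb E_tY_t$ is negative at $u_t=1-h$ and positive at $u_t=h$. The selection rule therefore ensures $\alpha_t\mathbb E_tY_t\le C/T$ in all three cases.

Let $n=d+m+1$. Since $\|z_t\|^2\le n$,
$$\sum_t\frac{\ell_t}{1+\ell_t}\le\log\det A_T\le n\log(1+T).$$
Hence $\mathbb E\Phi_T\le Cn\log T/h$.

Let $D=\mathbb E\sum_t\epsilon_t^2$. By (16)–(18) and Cauchy–Schwarz,
$$cD-CT\zeta^2\le-\mathbb E[b_T^\top\beta^*]\le\sqrt{\mathbb E\|\beta^*\|_{A_T}^2\;\mathbb E\Phi_T}\le\sqrt{C(1+D+T\zeta^2)\,\mathbb E\Phi_T}.$$
It follows that $D\le C(T\zeta^2+n\log T/h)$.

By (16), the expected HARQ regret is at most $CD$. The expected split regret is at most $C(D+Th^2)$, where $h=\zeta$. Both are bounded by
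$$C\Big(T\zeta^2+\frac{(d+\zeta^{-1/s})\log T}h\Big).$$
Substituting the stated bandwidths proves the theorem. ∎

## E Proof of the Lower Bounds (Theorem 6)

**Part (a).** Fix a law with a smooth positive density and exponential tails such that $wS(w)\le1/4$ for all $w$, with equality on $[1/2,1]$. Its Fisher information for location is finite. So its shifts by $\pm\varepsilon$ have squared Hellinger distance at most $C\varepsilon^2$.

Let $\varepsilon=c_0\sqrt{d/T}$, where $c_0\le1/20$ is small. Draw $\theta^*$ uniformly from $\{\pm\varepsilon\}^d$. Its norm is at most one because $T\ge d^2$. Let the contexts cycle through the standard basis.

At offset $w$, the goodput is $wS(w)+\mu S(w)$.

- If $\mu=\varepsilon$, offset $1/2$ earns $1/4+\varepsilon/2$. Every rate at least $3/4$ earns at most $1/4+5\varepsilon/14$.
- If $\mu=-\varepsilon$, offset $1$ earns $1/4-\varepsilon/4$. Every rate below $3/4$ earns at most $1/4-5\varepsilon/16$.

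A rate on the wrong side of $3/4$ thus loses at least $\varepsilon/16$.

Each coordinate is observed at most $2T/d$ times. For small $c_0$, flipping one sign changes the law of the entire capacity sequence by at most $1/2$ in total variation. Each chosen rate is therefore on the wrong side with probability at least $1/4$. Both expected regrets are at least $\varepsilon T/64$.

**Part (b): construction.** Let $F_0(w)=1/(1+e^{-4w})$, whose hazard rate is $4F_0$. For $k=1,\dots,m$, put
$$w_k=\frac k{8m},\qquad r_k=\frac1{4F_0(w_k)}\in[0.4,0.5].$$
Take $\theta^*=1$, and draw contexts uniformly from the points $r_k-w_k$. Under $F_0$, the oracle rate at the $k$-th context is $r_k$.

Fix a smooth function $\varphi$ supported in $(-1/2,1/2)$, with $\varphi(0)=0$ and $\varphi'(0)=1$. For $\varepsilon=c_0m^{-s}$ and $\sigma\in\{\pm1\}^m$, define
$$F_\sigma=F_0+\sum_k\sigma_k\varphi_k,\qquad\varphi_k(w)=\frac\varepsilon{8m}\varphi\big(8m(w-w_k)\big).$$
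The bumps have disjoint supports, and $\|F_\sigma-F_0\|_{C^{s+1}}\le Cc_0$. For small $c_0$, every $F_\sigma$ is a CDF satisfying Assumption 1 with a common $\Lambda$. The constants in the next estimates do not depend on $c_0$.

At the $k$-th context, $\Gamma_t'(r_k)=-\sigma_k\varepsilon r_k$. By (16), $\rho^*_t-r_k$ has sign $-\sigma_k$ and magnitude between $c\varepsilon$ and $C\varepsilon$. A rate equal to $r_k$, or on the wrong side of it, loses at least $c\varepsilon^2$.

**Information per slot.** Suppose the two offsets are $w'<w$. Under every $F_\sigma$, the middle outcome has probability at least $c(w-w')$, and the other two have probability at least $c$. We bound KL divergence by $\chi^2$ divergence. Flipping $\sigma_k$ then contributes at most
$$C\left[\varphi_k(w)^2+\varphi_k(w')^2+\frac{(\varphi_k(w)-\varphi_k(w'))^2}{w-w'}\right].$$
The last term is absent if $w=w'$. The expression is nonzero for at most two indices $k$.

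Each $\varphi_k$ is $C\varepsilon$-Lipschitz, is bounded by $C\varepsilon/m$, and vanishes at all of $w_1,\dots,w_m$. Let $\xi_t$ be the larger distance of the two rates from the nominal rate $r_k$ of the current context. Write $\mathbb P_\sigma$ for the law of the history, and $\sigma^k$ for $\sigma$ with its $k$-th sign flipped. The chain rule gives
$$\sum_k\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^k})\le C\varepsilon^2\,\mathbb E_\sigma\sum_t\min\{1/m,\xi_t\}.\tag{19}$$

Suppose the right side of (19) is at most $m/2$ for every $\sigma$. By Pinsker's inequality, the average total variation between neighboring laws is then at most $1/2$. The current context is independent of the past. So, averaged over $\sigma$, the rate $\rho_t$ loses at least $c\varepsilon^2$ with probability at least $1/4$. Both worst-case expected regrets are then at least $cT\varepsilon^2$.

**HARQ.** Take $m=\lceil T^{1/(2s+2)}\rceil$. The right side of (19) is at most $CT\varepsilon^2/m$, which is at most $m/2$ for small $c_0$. Here $T\varepsilon^2$ is of order $T^{1/(s+1)}$.

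**Split blocks.** Take $m=\lceil T^{1/(3s+1)}\rceil$, so that $T\varepsilon^2$ is of order $T^{(s+1)/(3s+1)}$. If some $\sigma$ has expected regret above $T\varepsilon^2$, we are done.

Otherwise, since both rates are charged, (16) gives $\mathbb E_\sigma\sum_t\xi_t^2\le CT\varepsilon^2$ for every $\sigma$. By Cauchy–Schwarz, $\mathbb E_\sigma\sum_t\xi_t\le CT\varepsilon$. The right side of (19) is then at most $CT\varepsilon^3$, which is at most $m/2$ for small $c_0$. ∎
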